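# How Much Alignment Is Enough? Near-Tight Query Bounds for Low-Rank Subspace Selection in Noisy Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank zeroth-order (ZO) methods for fine-tuning large language models rest on the observation that a few singular directions carry much of the gradient. LOZO+ tries to find these directions from loss values and to retain them. We ask how large their share must be, and what retaining them can gain.

We study smooth nonconvex losses of an $m\times n$ matrix, $m\ge n$, under two-point feedback. Suppose that on every ball of radius $R$, some pair of rank-$r$ left and right subspaces captures a fraction $\rho^2$ of the squared gradient norm. We determine the minimax cost of finding an $\epsilon$-stationary point up to a factor $O(\log(1/\rho))$. The lower bound needs $\rho\le1/6$, noise at least $\epsilon$, sample losses that may be less smooth than their mean, and size conditions that include a wide matrix for $R=0$ and a large rank for $R>0$.

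Two thresholds follow in this range. Without persistence ($R=0$), no algorithm improves on the order of the unstructured rate until $\rho^2$ exceeds $\sqrt{r/n}$. With a fixed pair and a square matrix, the threshold falls to about $r/n$. The upper bound comes from a weighted subspace selection method that stores $O(rm/\rho^2)$ numbers beyond the weights. This method also satisfies an oracle inequality against moving subspaces, with no low-rank assumption on the loss.

## 1. Introduction

Backpropagation makes fine-tuning a large language model (LLM) far more demanding in memory than running it. ZO methods such as MeZO (Malladi et al., 2023) use loss values instead and pay in queries. On an $m\times n$ weight matrix, ZO-SGD finds an $\epsilon$-stationary point with $O(mn\,\sigma^2L\Delta/\epsilon^4)$ evaluations (Ghadimi & Lan, 2013). Here $L$ is the smoothness, $\Delta$ is the initial gap and $\sigma\ge\epsilon$ is the noise level. Without further structure, the factor $mn$ is necessary (Xia & Yuan, 2026).

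LLM gradients tend to have a few large singular values followed by a full-rank tail. LOZO (Chen et al., 2024) and SubZero (Yu et al., 2025) therefore perturb the weights in random low-rank subspaces. LOZO+ (2026), our starting point, adds feedback: it keeps basis directions that have lowered the loss and resamples the others.

The rate of LOZO+ is stated in terms of the alignment that the run itself attains. This leaves open which losses allow a gain at all. A dominant subspace may be too weak to be worth finding, or it may move before the search has paid off.

We measure its strength by $\rho$ and its persistence by a radius $R$ (Definition 3.1). Put $\bar R=\max\{R,\rho\epsilon/L\}$ and

$$
\mathcal C=\frac{r^2}{\rho^4}\,\frac{L\Delta}{\epsilon^2}+\frac{rm}{\rho^2}+\frac{rm}{\rho^2}\,\frac{\Delta}{\rho\epsilon\bar R}. \tag{1}
$$

The three terms are the costs of optimizing inside the subspace, finding it, and following it. Our contributions are the following.

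- **An algorithm.** Weighted subspace selection (WSS) competes with every non-anticipating rule for choosing rank-$r$ subspaces, including rules that see exact gradients. It pays for how much the rule changes its choice (Theorem 5.4). On aligned losses with $\rho^2\ge r/m$, it needs $O((1+\sigma^2/\epsilon^2)\,\mathcal C\ln(2/\rho))$ queries.
- **A lower bound.** Every algorithm needs $\Omega\big((\sigma^2/\epsilon^2)\min\{\mathcal C,\,mnL\Delta/\epsilon^2\}\big)$ queries. This holds for $\rho\le1/6$ and $\sigma\ge\epsilon$, under the size and sample-smoothness conditions of Theorem 6.1.
- **The value of retention.** In this range, for square matrices and $r/n\ll\rho^2\le\sqrt{r/n}$, a dominant subspace alone gives no worst-case gain, whereas a persistent one does (Corollary 6.2).

## 2. Related Work

**Low-rank Zeroth-order Optimization.** With exact directional derivatives, Allen et al. (2026) obtain $O(r(m+n)L\Delta/\epsilon^2)$ queries by matrix sensing. Their theorem needs a tail share $1-\rho^2=O(r/n)$. With the same oracle, Cosson et al. (2022) obtain $O(kL\Delta/\epsilon^2+k\,mn)$ when all gradients lie very close to one $k$-dimensional subspace. The idea of paying for the ambient dimension only once appears in their work. We allow noise, moving subspaces, and a tail that carries almost all of the gradient.

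Other methods learn subspaces from past estimates (Choromanski et al., 2019; Chen & Ma, 2026), read them from activations (Xie et al., 2026), or receive them as hints (Ryabchenko et al., 2026).

**Online Subspace Learning.** Our selection rule combines capped matrix exponentiated gradient (Warmuth & Kuzmin, 2008), a weight floor for tracking (Herbster & Warmuth, 2001), and the shrinking step of Frequent Directions (Liberty, 2013). Two-sided preconditioning comes from Shampoo (Gupta et al., 2018). The step that joins these tools here is a splitting of the gradient, which turns the search for a pair of subspaces into two one-sided problems.

**Lower Bounds.** We use the hidden chain of Carmon et al. (2020), and the Bernoulli masking and smooth progress indicator of Arjevani et al. (2023). Coupling a chain to a moving well through a gate is due to Xia & Yuan (2026), whose unstructured bound also permits sample reuse. We build a variant with no stationary points and run two copies at different gradient scales. This gives the dependence on $\rho$.

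## 3. Preliminaries

### 3.1. Zeroth-order Optimization

We minimize $F(W)=\mathbb E_\xi F(W;\xi)$ over one matrix $W\in\mathbb R^{m\times n}$, where $m\ge n\ge r\ge1$. In a *call*, the algorithm names two points and receives their losses on one fresh sample $\xi$. A point is $\epsilon$-stationary if $\|\nabla F(W)\|\le\epsilon$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. All projectors are orthogonal. The letters $c,C$ denote positive universal constants.

We will use the spherical cap bound (Ball, 1997). If $u$ is uniform on the unit sphere of a $d$-dimensional subspace, $x\ne0$ is fixed and $t\ge 0$, then

$$
\Pr\big(\langle u,x\rangle\ge t\|x\|\big)\le e^{-dt^2/2}. \tag{2}
$$

### 3.2. Aligned Losses

**Definition 3.1.** Let $0<\rho\le1$ and $0\le R\le\infty$. The loss $F$ is *$(r,\rho,R)$-aligned* if for every $W$ there are projectors $P,Q$ of rank at most $r$ such that

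$$
\|P\,\nabla F(W')\,Q\|\ge\rho\,\|\nabla F(W')\|\qquad\text{whenever }\|W'-W\|\le R .
$$

For $R=0$, this says that the top $r$ singular values carry a fraction $\rho^2$ of the squared gradient norm. Every loss has that property with $\rho^2=r/n$. For $R=\infty$, one pair works everywhere. The algorithm is never told $P$ or $Q$.

## 4. Methods

### 4.1. From Greedy Selection to Weighted Selection

**Why Keeping and Resampling Is Insufficient.** Each basis vector of LOZO+ is a random draw, and selection never rotates it.

**Proposition 4.1.** *Let $r\le m/2$, and fix a rank-$r$ projector $P$. Suppose each new basis vector is drawn uniformly from the unit vectors orthogonal to those already held. For any retention rule, with probability at least $1-\delta$, every basis vector $u$ used in the first $T$ steps has $\|Pu\|^2\le4(r/m)\ln(2r^2T/\delta)$.*

*Proof.* There are at most $rT$ draws, each from a subspace of dimension at least $m/2$. Apply (2), with both signs, to an orthonormal basis of the range of $P$, and take a union bound. ∎

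**Toward Weighted Directions.** We therefore form new directions from measurements. A heavy tail makes many directions look promising, so we hold more than $r$ candidates and give them weights that sum to at most $r$. The variance of a step is then governed by the total weight.

### 4.2. Weighted Subspace Selection

Fix a floor $\psi\in(0,1/2]$, and let

$$
\Lambda=\ln(1/\psi),\qquad \nu=m+n+4r/\psi,\qquad N_b=\lceil1+\sigma^2/\epsilon^2\rceil .
$$

A *probe* $Y(W,Z)$ is the average of $[F(W+\mu Z;\xi)-F(W-\mu Z;\xi)]/(2\mu)$ over $N_b$ calls.

The state consists of two matrices, stored by their orthonormal eigenvectors:

$$
A=\sum_i a_iu_iu_i^\top,\quad B=\sum_j b_jv_jv_j^\top,\qquad a_i,b_j\in(\psi,1],\quad \operatorname{tr}A,\operatorname{tr}B\le r .
$$

Thus at most $r/\psi$ directions are retained on each side.

**Descending.** Draw independent uniform signs $\omega_{ij}$, put $Z=\sum_{i,j}\omega_{ij}u_iv_j^\top$, and use the direction

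$$
D=Y(W,Z)\,A^{1/2}ZB^{1/2}. \tag{3}
$$

With $G=\nabla F(W)$, its progress is measured by

$$
h=\langle G,A^{1/2}GB^{1/2}\rangle=\sum_{i,j}\sqrt{a_ib_j}\,(u_i^\top Gv_j)^2 .
$$

**Splitting the Gradient.** Complete the retained vectors to orthonormal bases, giving the added vectors weight zero. Assign each pair $(i,j)$ to the side with the smaller weight:

$$
\mathcal T(X)=\sum_{a_i\le b_j}(u_i^\top Xv_j)\,u_iv_j^\top,\qquad \mathcal T^\perp(X)=X-\mathcal T(X).
$$

Both maps are orthogonal projections on the space of matrices. Put $G^{\rm L}=\mathcal T(G)$ and $G^{\rm R}=\mathcal T^\perp(G)$. For all projectors $P,Q$,

$$
\|PGQ\|^2\le2\|PG^{\rm L}\|^2+2\|G^{\rm R}Q\|^2, \tag{4}
$$

and the definition of the splitting gives

$$
\|A^{1/2}G^{\rm L}\|^2+\|G^{\rm R}B^{1/2}\|^2=\sum_{i,j}\min(a_i,b_j)(u_i^\top Gv_j)^2\le h. \tag{5}
$$

So if a pair $(P,Q)$ captures much more than $h$, then either $P$ beats $A$ on $G^{\rm L}$ or $Q$ beats $B$ on $G^{\rm R}$.

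**Measuring Candidates.** Let $U$ have the retained $u_i$ as its columns. Form a list $(w_k)$ containing the $m$ columns of $I-UU^\top$ and, for each retained $i$, $n_i=\lceil a_i/\psi\rceil$ copies of $u_i/\sqrt{n_i}$. This list has at most $m+2r/\psi$ members, and

$$
\sum_kw_kw_k^\top=I,\qquad\|w_k\|\le1,\qquad w_k^\top Aw_k\le\psi. \tag{6}
$$

Form $(w_k')$ from $B$ in the same way. Draw uniform sign vectors $z\in\{\pm1\}^n$ and $z'\in\{\pm1\}^m$, and compute

$$
x=\sum_kY\big(W,\mathcal T(w_kz^\top)\big)\,w_k,\qquad y=\sum_kY\big(W,\mathcal T^\perp(z'w_k'^\top)\big)\,w_k'. \tag{7}
$$

The candidates are $\hat x=x/\sqrt{\epsilon^2+\|x\|^2}$ and $\hat y=y/\sqrt{\epsilon^2+\|y\|^2}$. Together they cost at most $\nu$ probes.

### 4.3. Design of the WSS Algorithm

**Algorithm 1: Select$(A,\hat x)$**

1. Form the score matrix $S=\sum_i\ln(a_i/\psi)\,u_iu_i^\top$ over the retained directions.
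2. Diagonalize $S+\hat x\hat x^\top=\sum_is_i\tilde u_i\tilde u_i^\top$.
3. Replace each $s_i$ by $\min\{s_i,\Lambda\}$.
4. Find the least $\tau\ge0$ with $\psi\sum_{s_i>\tau}e^{s_i-\tau}\le r$.
5. Return $\sum_{s_i>\tau}\psi e^{s_i-\tau}\,\tilde u_i\tilde u_i^\top$.

**Algorithm 2: WSS**

1. Set $A_0=0$ and $B_0=0$.
2. For $t=0,\dots,T-1$:
   - Compute $D_t$ by (3) at $(W_t,A_t,B_t)$.
   - With probability $1/\nu$, compute $\hat x_t,\hat y_t$ by (7) at the same state, and set $A_{t+1}=\mathrm{Select}(A_t,\hat x_t)$ and $B_{t+1}=\mathrm{Select}(B_t,\hat y_t)$. Otherwise keep both matrices.
   - Set $W_{t+1}=W_t-\eta D_t$.
3. Return $W_t$ for a uniformly random $t<T$.

The output index can be drawn in advance. Every perturbation has rank at most $r/\psi+1$ and can be applied in place. The completed bases are never needed, because

$$
\mathcal T^\perp(X)=\sum_{a_i>0}u_iu_i^\top X\Big(I-\sum_{b_j\ge a_i}v_jv_j^\top\Big).
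$$

WSS therefore stores $O(rm/\psi)$ numbers beyond the weights. It makes at most $2N_bT$ calls in expectation.

## 5. Convergence Analysis

**Assumption 5.1. Smoothness.** The gradient of $F$ is $L$-Lipschitz. Each $F(\cdot;\xi)$ has an $L'$-Lipschitz gradient, for a known finite $L'$.

**Assumption 5.2. Bounded Variance.** For all $W$, $\mathbb E\nabla F(W;\xi)=\nabla F(W)$ and $\mathbb E\|\nabla F(W;\xi)-\nabla F(W)\|^2\le\sigma^2$.

**Assumption 5.3. Bounded Initial Gap.** $F(W_0)-\inf F\le\Delta$.

The case $L'=L$ gives the assumptions of LOZO+. In our upper bounds, $L'$ affects only the perturbation size. The proofs are in Appendix A.

**Theorem 5.4.** *Under Assumptions 5.1–5.3, run WSS with*

$$
T\ge\frac{4r^2L\Delta}{\psi^2\epsilon^2},\qquad\eta=\frac{\Delta}{\psi\epsilon^2T},\qquad0<\mu\le\frac{\epsilon\sqrt{\psi/\nu}}{L'mn}.
$$

*Let $P_t,Q_t$ be projectors of rank at most $r$, depending arbitrarily on $F$ and on the history before step $t$, including $W_t$. Let*

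$$
K=\mathbb E\sum_{t=0}^{T-2}\big(\|P_{t+1}-P_t\|_*+\|Q_{t+1}-Q_t\|_*\big).
$$

*Then*

$$
\frac1T\sum_{t<T}\mathbb E\,\frac{\|P_t\nabla F(W_t)Q_t\|^2}{\epsilon^2+\|\nabla F(W_t)\|^2}\le2500\left(\psi+\frac{\nu\,(r+K)\ln(1/\psi)}{T}\right). \tag{8}
$$

**Remark 5.5 (Whose subspaces appear).** The analysis of LOZO+ controls the gradient projected on the algorithm's own subspaces. Inequality (8) controls it on any competing sequence with moderate turnover $K$. Nothing is assumed about the spectrum or size of the gradient.

**Corollary 5.6.** *Suppose also that $F$ is $(r,\rho,R)$-aligned with $\rho^2\ge r/m$. Take $\psi=10^{-6}\rho^2$ and $T=\lceil C\,\mathcal C\ln(2/\rho)\rceil$. Stopped after at most $20N_bT$ calls, WSS returns an $\epsilon$-stationary point with probability at least $2/3$. It stores $O(rm/\rho^2)$ numbers beyond the weights.*

## 6. Lower Bounds and Alignment Thresholds

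Let $\mathcal N^*$ be the least number of calls with which some randomized algorithm returns an $\epsilon$-stationary point, with probability at least $2/3$, on every $(r,\rho,R)$-aligned loss satisfying Assumptions 5.1–5.3. Memory, computation and query locations are unrestricted.

**Theorem 6.1.** *Let $n\ge2r$, $\rho\le1/6$, $\sigma\ge\epsilon$, $L\Delta\ge C\epsilon^2$ and $L'\ge CL\sigma^2/(\rho\epsilon)^2$. Put $d_*=rm$ if $R=0$, and $d_*=r^2$ if $R>0$. Suppose that*

$$
d_*\ge C\,\frac{L\Delta}{\rho^2\epsilon^2}\,\ln\frac{m\sigma}{\rho\epsilon}. \tag{9}
$$

*Then*

$$
\mathcal N^*\ge c\,\frac{\sigma^2}{\epsilon^2}\,\min\Big\{\mathcal C,\ mn\,\frac{L\Delta}{\epsilon^2}\Big\}. \tag{10}
$$

The proof, in Appendix B, gives the algorithm two routes to stationarity. One follows a low-rank signal of size $\rho\epsilon$. The other follows a dense signal of size $\epsilon$. The algorithm must complete one of them.

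**Corollary 6.2.** *Under the conditions of Theorem 6.1, the bound (10) is tight up to a factor $C\ln(2/\rho)$. In particular, let $\mathcal N_0=mn\,\sigma^2L\Delta/\epsilon^4$. Up to this factor,*

$$
\frac{\mathcal N^*}{\mathcal N_0}\asymp
\begin{cases}
\min\Big\{1,\ \dfrac{r}{n\rho^4}\Big\}, & R=0,\\[3mm]
\min\Big\{1,\ \Big(\dfrac{r}{n\rho^2}\Big)^2+\dfrac{r}{n\rho^2}\,\dfrac{\epsilon^2}{L\Delta}\Big\}, & R=\infty,\ m=n.
\end{cases}
$$

*Proof.* ZO-SGD needs $O(\mathcal N_0)$ calls; see the note after Lemma A.3. If $\rho^2<r/m$, then $\mathcal C\ge mnL\Delta/\epsilon^2$, so this matches (10). Otherwise use the cheaper of ZO-SGD and WSS. The two formulas follow from (1). ∎

**Remark 6.3 (Beating the baseline is not enough).** Without persistence, the share $\rho^2$ must exceed the *square root* of the trivial level $r/n$ before any algorithm gains more than a constant. With persistence, a large multiple of the trivial level suffices, up to the logarithm.

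For example, take $m=n$, $r=1$ and $\rho^2=n^{-1/2}$. Fix $L,\Delta,\sigma,\epsilon$, take $L'$ as in Theorem 6.1, and let $n$ grow. For $R=0$, every algorithm needs $\Omega(n^2)$ calls. For $R=\infty$, WSS needs $O(n^{3/2}\log n)$ by Corollary 5.6.

**Remark 6.4 (Scope).** The upper bounds hold for every rank and noise level, and for $L'=L$. We do not prove matching lower bounds when $L'=L$, when $\sigma<\epsilon$, or when $R>0$ and the rank violates (9).

## 7. Conclusion

In the range of Theorem 6.1, the worst-case value of low-rank gradient structure is determined by its strength and its persistence. WSS attains the resulting rate, up to a logarithm, whenever that rate improves on ZO-SGD. This supports the aim of LOZO+ to retain useful directions, while showing that those directions should be built from measurements. Our constants are not optimized, and we have not tested WSS on language models.

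## A. Convergence Analysis

Let $\delta=\epsilon\sqrt{\psi/\nu}$. Every perturbation has $\|Z\|^2\le mn$. Taylor's inequality and Assumption 5.2 give

$$
Y(W,Z)=\langle G+\Xi,Z\rangle+e,\qquad|e|\le\delta,\quad\mathbb E\,\Xi=0,\quad\mathbb E\|\Xi\|^2\le\epsilon^2. \tag{11}
$$

Given the current state, the noise matrices $\Xi$ of different probes are i.i.d. and independent of all random signs.

**Lemma A.1.** *Let $A_1=0$ and $A_{j+1}=\mathrm{Select}(A_j,\hat x_j)$, where $\|\hat x_j\|\le1$. For any projectors $P_1,\dots,P_J$ of rank at most $r$,*

$$
\sum_{j\le J}\|P_j\hat x_j\|^2\le2\sum_{j\le J}\big(\hat x_j^\top A_j\hat x_j+\psi\big)+\Lambda\Big(r+\sum_{j<J}\|P_{j+1}-P_j\|_*\Big).
$$

*Proof.* The score matrix of a state satisfies $0\preceq S\preceq\Lambda I$ and $\psi e^S\preceq A+\psi I$. Define

$$
\mathcal V(P,S)=\operatorname{tr}(PS)-\psi\operatorname{tr}(e^S-I).
$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for symmetric $X,X'$. Since $e^{\hat x\hat x^\top}\preceq I+2\hat x\hat x^\top$, it gives

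$$
\mathcal V(P,S+\hat x\hat x^\top)-\mathcal V(P,S)\ge\|P\hat x\|^2-2\hat x^\top A\hat x-2\psi .
$$

The remaining steps do not decrease $\mathcal V$. Lowering an eigenvalue $s_i>\Lambda$ increases $\mathcal V$ at rate $\psi e^{s_i}-\|P\tilde u_i\|^2\ge0$. Along the path $\sum_i(s_i-t)_+\tilde u_i\tilde u_i^\top$, for almost every $t\in[0,\tau)$, the derivative of $\mathcal V$ is

$$
\sum_{s_i>t}\big(\psi e^{s_i-t}-\|P\tilde u_i\|^2\big)\ge r-r=0 .
$$

This path ends at the new score matrix.

Replacing $P_j$ by $P_{j+1}$ changes $\mathcal V$ by at most $\Lambda\|P_{j+1}-P_j\|_*$. The potential starts at zero and ends at a value at most $r\Lambda$. Summing proves the lemma. ∎

**Lemma A.2.** *Condition on the current state. For fixed projectors $P,Q$,*

$$
\mathbb E\big[\hat x^\top A\hat x+\hat y^\top B\hat y\big]\le2h/\epsilon^2+8\psi, \tag{12}
$$

$$
\frac{\|PGQ\|^2}{\epsilon^2+\|G\|^2}\le60\,\mathbb E\big[\|P\hat x\|^2+\|Q\hat y\|^2\big]+24\psi. \tag{13}
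$$

*Proof.* By (6) and (11), we can write $x=G^{\rm L}z+\zeta+\beta$, where

$$
\zeta=\sum_k\big(w_k^\top\mathcal T(\Xi_k)z\big)w_k,\qquad\|\beta\|^2\le\nu\delta^2=\psi\epsilon^2 .
$$

Given $z$, the terms of $\zeta$ are independent and centered. For $M\succeq0$, it follows that

$$
\mathbb E\,\zeta^\top M\zeta=\sum_k(w_k^\top Mw_k)\,\mathbb E\|\mathcal T(\Xi)^\top w_k\|^2\le\epsilon^2\max_kw_k^\top Mw_k .
$$

Taking $M=A$ gives $\mathbb E\,x^\top Ax\le2\|A^{1/2}G^{\rm L}\|^2+4\psi\epsilon^2$. Add the corresponding bound for $y$, divide by $\epsilon^2$ and use (5). This proves (12).

Taking $M=I$ gives $\epsilon^2+\mathbb E\|x\|^2\le5(\epsilon^2+\|G\|^2)$. By Cauchy–Schwarz,

$$
(\mathbb E\|Px\|)^2\le5(\epsilon^2+\|G\|^2)\,\mathbb E\|P\hat x\|^2 .
$$

For any matrix $X$, we have $\mathbb E\|Xz\|^2=\|X\|^2$ and $\mathbb E\|Xz\|^4\le3\|X\|^4$. Hölder's inequality then gives $\mathbb E\|Xz\|\ge\|X\|/\sqrt3$. By Jensen's inequality conditional on $z$,

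$$
\mathbb E\|Px\|\ge\|PG^{\rm L}\|/\sqrt3-\sqrt\psi\,\epsilon .
$$

Hence $\|PG^{\rm L}\|^2\le30(\epsilon^2+\|G\|^2)\,\mathbb E\|P\hat x\|^2+6\psi\epsilon^2$. The same argument applies on the right, and (4) gives (13). ∎

**Lemma A.3.** *Condition on the current state. Then*

$$
\|\mathbb ED\|\le\sqrt h+\delta,\qquad\mathbb E\|D\|^2\le2r^2(h/\psi+2\epsilon^2). \tag{14}
$$

*With the parameters of Theorem 5.4, $\bar h:=T^{-1}\sum_{t<T}\mathbb Eh_t\le5\psi\epsilon^2$.*

*Proof.* By (11), $\mathbb ED=A^{1/2}(G+\mathbb E[eZ])B^{1/2}$. The signs $\omega_{ij}$ are orthonormal random variables, so Bessel's inequality gives $\|\mathbb E[eZ]\|\le\delta$. Also $\|A^{1/2}GB^{1/2}\|^2\le h$, because the weights are at most one. These facts give the first bound and

$$
\langle G,\mathbb ED\rangle\ge h-\delta\sqrt h\ge\tfrac34h-\psi\epsilon^2 .
$$

Next, $\|A^{1/2}ZB^{1/2}\|^2=\operatorname{tr}A\operatorname{tr}B\le r^2$. All retained weights are at least $\psi$, so $\mathbb E\langle G,Z\rangle^2\le h/\psi$. With (11), this gives the second bound.

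Our parameters satisfy $\eta\le\psi/(4Lr^2)$. Smoothness now yields

$$
\mathbb EF(W-\eta D)\le F(W)-\eta\big(\tfrac12h-\tfrac32\psi\epsilon^2\big).
$$

Summing over the steps gives $\bar h\le2\Delta/(\eta T)+3\psi\epsilon^2=5\psi\epsilon^2$. ∎

The same calculation applies with $A$ and $B$ fixed at the identity, $\psi=1$, and $mn$ in place of $r^2$. Run at accuracy $\epsilon/4$, it gives the usual ZO-SGD bound of $O(N_b\,mnL\Delta/\epsilon^2)$ calls under our assumptions.

**Proof of Theorem 5.4.** For the analysis, generate $\hat x_t,\hat y_t$ at every step, independently of the coin that decides whether they are used. Apply Lemma A.1 on each side, along the steps where they are used. Passing to this subsequence does not increase the variation of $P_t$ or $Q_t$.

Take expectations and multiply by $\nu/T$. By (12) and Lemma A.3,

$$
\frac1T\sum_{t<T}\mathbb E\big[\|P_t\hat x_t\|^2+\|Q_t\hat y_t\|^2\big]\le\frac{4\bar h}{\epsilon^2}+20\psi+\frac{\nu\Lambda(2r+K)}T\le40\psi+\frac{\nu\Lambda(2r+K)}T .
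$$

Inequality (13) gives (8). ∎

**Proof of Corollary 5.6.** Attach to each $W$ a pair from Definition 3.1. The admissible pairs form a compact-valued correspondence with closed graph, so the choice can be made measurable.

If $\|\nabla F(W)\|>\epsilon$, the pair at $W$ has alignment at least $\rho/2$ throughout the ball of radius $\bar R/3$ around $W$. This is immediate when $\bar R=R$. Otherwise the gradient changes on that ball by at most $\rho\|\nabla F(W)\|/3$, which gives the claim.

Call the first iterate that is not $\epsilon$-stationary an *anchor*. The next anchor is the first later non-stationary iterate at distance more than $\bar R/3$ from the current one. Let $(P_t,Q_t)$ be the pair of the latest anchor, or zero before the first. At each non-stationary iterate, the ratio in (8) is at least $\rho^2/8$. If there are $J$ anchors, then $K\le4r\,\mathbb EJ$.

Split each step $-\eta D_t$ into its conditional mean and a martingale increment. By Lemma A.3, the conditional means have expected total length at most

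$$
\eta T\big(\sqrt{\bar h}+\delta\big)\le\frac{4\Delta}{\sqrt\psi\,\epsilon}.
$$

The anchor times are stopping times. By orthogonality, the squared martingale displacements between consecutive anchors have expected sum at most

$$
\eta^2\sum_t\mathbb E\|D_t\|^2\le14\eta^2Tr^2\epsilon^2\le4\Delta/L .
$$

Between consecutive anchors, one of the two parts moves by at least $\bar R/6$. Since $L\bar R\ge\rho\epsilon$,

$$
\mathbb EJ\le1+\frac{24\Delta}{\sqrt\psi\,\epsilon\bar R}+\frac{144\Delta}{L\bar R^2}\le C\Big(1+\frac{\Delta}{\rho\epsilon\bar R}\Big).
$$

The condition $\rho^2\ge r/m$ gives $\nu\le Cm$. For a large enough constant in $T$, (8) therefore bounds the probability of a non-stationary output by $1/10$. By Markov's inequality, the call limit is exceeded with probability at most $1/10$. ∎

## B. Lower Bound

The auxiliary notation in this appendix is independent of Appendix A. We say that a nonzero vector $x$ *finds* a unit vector $v$ if $\langle v,x\rangle\ge\|x\|/2$.

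**Lemma B.1.** *Let $0<p\le1$ and $D\ge C\ln(2/p)$, and let $v$ be uniform on the unit sphere of $\mathbb R^D$. In each round, a player names two vectors. A fresh coin is then tossed, and with probability $p$ their inner products with $v$ are revealed. The probability that a vector named in the first $\lfloor10^{-7}D/p\rfloor$ rounds finds $v$ is at most $0.01$.*

*Proof.* By Markov's inequality, more than $10^{-4}D$ inner products are revealed with probability at most $0.002$.

Orthonormalize the measured vectors in order, and take the first $\lfloor10^{-4}D\rfloor$, padding the list if necessary. By rotation invariance, the coordinates of $v$ along them have the same law as its coordinates along fixed orthonormal vectors. Their squares sum to more than $1/16$ with probability at most $0.0016$.

Given the history, the component of $v$ orthogonal to the measured vectors has a uniform direction. While at most $10^{-4}D$ vectors have been measured, (2) shows that its inner product with a named $x\ne0$ is at least $\|x\|/4$ with probability at most $e^{-D/64}$. A union bound over the named vectors costs at most $0.001$.

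Outside these three events, no named vector finds $v$. ∎

**Lemma B.2.** *There is a universal $C_*\ge1$ with the following property. Let $\alpha,\ell>0$ and $N_*=\ell\Delta/\alpha^2$. Suppose that $N_*\ge C$ and*

$$
\min\{k,D\}\ge CN_*\ln\big(N_*D(1+\sigma^2/\alpha^2)\big).
$$

*There is a distribution over stochastic objectives $f(z,x)$ on $\mathbb R^k\times\mathbb R^D$ such that:*

1. *Every $f$ is $\ell$-smooth and has $f(0)=0$. Everywhere, $\alpha\le\|\nabla f\|\le\sqrt{\ell\Delta}$ and $\|\nabla_xf\|\le C_*\alpha$. Its samples are $C\ell(1+\sigma^2/\alpha^2)$-smooth and have gradient variance at most $\sigma^2/2$.*
2. *If an algorithm makes at most $cN_*D\sigma^2/\alpha^2$ calls, then with probability at least $0.95$, $f\ge-\Delta/4$ at all its queries and at its output.*

*Proof.* We first work at unit scale, with an integer $N\ge2$ and a probability $p$ chosen in Step 5. Let $u_1,\dots,u_N\in\mathbb R^k$ and $v_1,\dots,v_N\in\mathbb R^D$ be independent uniformly random orthonormal systems.

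Fix a nondecreasing $C^2$ function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a nonnegative nondecreasing $C^2$ function $\Phi$, bounded together with its first two derivatives, with $\Phi'\ge10$ on $[-3,3]$.

*Step 1: A chain with no stationary point.* Let $M=C_0\sqrt N$ for a large constant $C_0$. Define

$$
H(z)=\begin{cases}\|z\|^2/2,&\|z\|\le M,\\ M\|z\|-M^2/2,&\|z\|>M,\end{cases}
$$

and use the same formula for scalars. Put $\theta=1+H(z)/M^2$, so that $\|z\|/M\le\theta\le1+\|z\|/M$. With $w_0=3$, define

$$
w_i=\langle u_i,z\rangle-\theta,\qquad\beta_i=\Gamma(w_{i-1}-2)\,\Phi(w_i)\qquad(1\le i\le N),
$$

$$
f_0(z)=H(z)-\sum_{i=1}^N\beta_i-12H\big((w_N)_+\big).
$$

Let $\lambda_i$ be the partial derivative of $\sum_j\beta_j+12H((w_N)_+)$ in $w_i$. All $\lambda_i$ are nonnegative. Moreover, $\lambda_i\le C$ for $i<N$, and $\lambda_N\le C+12M$. With $y=\nabla H(z)$,

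$$
\nabla f_0=\kappa y-\sum_i\lambda_iu_i,\qquad\kappa=1+M^{-2}\sum_i\lambda_i .
$$

For large $C_0$, we have $M\ge24$, $1\le\kappa\le2$ and $\|(\lambda_i)_{i<N}\|\le M/4$.

We claim that $\|\nabla f_0\|\ge1$. First let $\|z\|\le M$. Then $\theta\le3/2$ and $\langle u_i,\nabla f_0\rangle=\kappa(w_i+\theta)-\lambda_i$.

- Suppose some $w_i\le3$ with $i\ge1$, and take the first such $i$. Then $\lambda_i\ge\Phi'(w_i)$. The inner product is at most $-3/2$ if $w_i<-3$, and at most $9-10=-1$ otherwise.
- If there is no such $i$, then $3<w_N\le M$. The inner product with $u_N$ is at most $2w_N+3-12w_N<-1$.

Now let $\|z\|>M$, so that $\|y\|=M$.

- If $\langle u_N,y\rangle\le-M/2$, then $\langle u_N,\nabla f_0\rangle\le-M/2$.
- If $|\langle u_N,y\rangle|<M/2$, the component of $\nabla f_0$ orthogonal to $u_N$ has norm at least $M/2-M/4$.
- If $\langle u_N,y\rangle\ge M/2$, then $w_N\ge\|z\|/2-1-\|z\|/M\ge M/4$. Thus $\lambda_N\ge3M$ and $\langle u_N,\nabla f_0\rangle\le-M$.

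This proves the claim.

The Jacobian of $z\mapsto w$ has operator norm at most $2$ and is $(1/M)$-Lipschitz. As a function of $w$, the sum $\sum_i\beta_i$ has a tridiagonal Hessian with bounded entries. Since $\|\lambda\|=O(M)$, the chain rule shows that $f_0$ is $O(1)$-smooth and $O(\sqrt N)$-Lipschitz.

*Step 2: The well and the gate.* Define

$$
a_i=\sum_{j\le i}\Gamma(w_j-1)\,v_j,\qquad\chi_i=\sum_{j\le i}\beta_j\Big[1-\Gamma\Big(\sum_{l=j}^i(w_l)_+^2\Big)\Big].
$$

Put $d=x-a_N$, $\gamma(d)=\Gamma(8\|d\|^2-1)$ and $g=\sqrt{1+\|d\|^2}$. The unit-scale objective and its samples are

$$
\bar f=f_0+\gamma(d)\,\chi_N+g,\qquad\bar f(\cdot;\xi)=\bar f+(\xi/p-1)\,g,\qquad\xi\sim\mathrm{Bernoulli}(p).
$$

Term $j$ of $\chi_N$ is supported where $w_{j-1}\ge2$ and $w_l\le1$ for all $l\ge j$. These closed sets are disjoint. Each term is bounded and has a bounded, Lipschitz gradient, with universal constants. Here we use that the bracket varies only where $\sum_{l\ge j}(w_l)_+^2\le1$. So the same bounds hold for $\chi_N$.

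Because the $v_j$ are orthonormal, the Jacobian of $a_N$ is also bounded and Lipschitz in operator norm, with universal constants. Hence $g$ and $\gamma(d)\chi_N$ are $O(1)$-Lipschitz and $O(1)$-smooth.

To bound the gradient from below, use the coordinates $(z,d)$. If $\|d\|^2\ge1/8$, the radial derivative in $d$ is at least $1/3$, since $\chi_N\ge0$. Otherwise $\gamma=0$, and the derivative in $z$ is $\nabla f_0$. The change of coordinates is bi-Lipschitz with a universal constant.

Thus, for a universal $C_1\ge1$, the function $\bar f$ is $C_1$-smooth and

$$
C_1^{-1}\le\|\nabla\bar f\|\le C_1\sqrt N,\qquad\|\nabla_x\bar f\|,\ \|\nabla g\|\le C_1, \tag{15}
$$

$$
\bar f-\bar f(0)\ge-C_1N\quad\text{wherever }w_N\le0. \tag{16}
$$

*Step 3: What a query reveals.* Let $\Pi_i$ project onto the orthogonal complement of $v_1,\dots,v_{i-1}$. Suppose that $1\le i<N$, that $w_j\le0$ for all $j>i$, and that $\Pi_ix$ does not find $v_i$. We claim that

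$$
\bar f(z,x;\xi)=H(z)-\sum_{j\le i}\beta_j+\gamma(x-a_{i-1})\,\chi_i+\frac\xi p\sqrt{1+\|x-a_i\|^2}. \tag{17}
$$

Indeed, $a_N=a_i$ and $\chi_N=\chi_i+\beta_{i+1}$. The links beyond $i+1$ and the last term of $f_0$ vanish.

The link $\beta_{i+1}$ has coefficient $\gamma(d)-1$. If it is nonzero, then $w_i>2$, so $\|d\|\ge\|\Pi_ix-v_i\|>1/2$. The last inequality holds because every vector within $1/2$ of $v_i$ finds $v_i$. Hence $\gamma(d)=1$ and the link cancels.

Finally, $\chi_i\ne0$ forces $w_i<1$, and then $a_i=a_{i-1}$. This proves (17).

Only the last term of (17) depends on $v_i$. It does so only through $\langle v_i,\Pi_ix\rangle$, and only when $\xi=1$. No $u_j$ or $v_j$ with $j>i$ appears.

*Step 4: Simulation.* Run the algorithm against the following oracle. A counter starts at $i=1$. On each call, increase $i$ as long as $i<N$ and one of the two points has $\Pi_ix$ finding $v_i$. Stop if $i=N$. Otherwise draw $\xi$ and answer by (17). Treat the output as a further call, repeated indefinitely.

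When stage $i$ begins, condition on the past, on all $u_j$, and on $v_1,\dots,v_{i-1}$. Then $v_i$ is uniform on the unit sphere of a subspace of dimension at least $D/2$. Until the stage ends, it is a play of the game in Lemma B.1.

So the stage ends after fewer than $cD/p$ answered calls with probability at most $0.01$. By Markov's inequality, with probability at least $0.98$, at most half of the $N-1$ stages are this short. In that event the first $T_0=\lfloor c'ND/p\rfloor$ calls are all answered, for a universal $c'>0$.

Now fix a call and an index $j\ge2$. The event that this call is answered with counter below $j$, and its points on that event, can be determined without $u_j,\dots,u_N$. Since $w_j>0$ requires $\langle u_j,z\rangle>\|z\|/M$, (2) bounds its probability by $e^{-k/(4M^2)}$ for each point.

If $k\ge CN\ln(ND/p)$, a union bound shows that, with probability at least $0.99$, every point answered in the first $T_0$ calls has $w_j\le0$ for all $j$ above the counter.

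On both events, Step 3 and induction show that the simulation agrees with the true run for $T_0$ calls. All these points have $w_N\le0$, so (16) applies.

*Step 5: Scaling.* Choose

$$
N=\Big\lfloor\frac{N_*}{4C_1^4}\Big\rfloor,\qquad\frac1p=1+\frac{\sigma^2}{2C_1^4\alpha^2},\qquad s=\frac{C_1^2\alpha}{\ell}.
$$

Set $f(X)=C_1\alpha s\,(\bar f(X/s)-\bar f(0))$, and scale the samples in the same way. The hypotheses supply the dimension conditions used in Step 4. Statement 1 follows from (15), with $C_*=C_1^2$. Statement 2 follows from Step 4, because $C_1^2\alpha sN\le\Delta/4$. ∎

**Proof of Theorem 6.1.** Take $W_0=0$. We combine two independent random objectives $f_1,f_2$ that depend on disjoint entries of $W$. Condition (9) supplies the dimension hypotheses in every use of Lemmas B.1 and B.2 below.

*The dense objective.* Take $f_2$ from Lemma B.2 with $\alpha=2\epsilon$ and $\ell=L/5$. Its variable $x$ fills the last $n-r$ columns, so $D\ge mn/2$. Its variable $z$ lies in the first $r$ columns. Statement 2 holds for a budget of order $mn\,\sigma^2L\Delta/\epsilon^4$.

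*The low-rank objective.* Let $\alpha_1=12C_*\rho\epsilon$. The objective $f_1$, specified below, depends only on the first $r$ columns. It is $(L/5)$-smooth, vanishes at zero, has variance at most $\sigma^2/2$, and satisfies $\alpha_1\le\|\nabla f_1\|\le\sqrt{L\Delta/5}$.

*Combining them.* Let $\phi(t)=t$ for $t\ge-\Delta/2$. Let $\phi'$ vanish below $-\Delta$ and be linear on $[-\Delta,-\Delta/2]$. Define

$$
F=\phi(f_1+f_2),\qquad F(\cdot;\xi)=F+\sum_{j=1}^2\big(f_j(\cdot;\xi_j)-f_j\big),
$$

with independent $\xi_1,\xi_2$. The initial gap is at most $3\Delta/4$, and the variance is at most $\sigma^2$. The smoothness of $F$ is at most $L/5+(2/\Delta)(2L\Delta/5)=L$. The samples are $L'$-smooth.

Suppose the algorithm's budget is within the bound of statement 2 for both objectives. Run it on $f_1(\cdot;\xi_1)+f_2(\cdot;\xi_2)$. Regarding either objective as internal randomness makes it an algorithm for the other. With probability at least $0.9$, therefore, $f_1+f_2\ge-\Delta/2$ at every query and at the output.

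On this event the run agrees with the run on $F$, and the output has $\|\nabla F\|\ge\|\nabla f_2\|\ge2\epsilon$. By averaging, the algorithm fails with probability at least $0.9$ on some fixed instance.

*Alignment.* Write $\nabla(f_1+f_2)=G_1+G_2$, where $G_1$ is supported on the first $r$ columns and $G_2$ on the others. Then

$$
\|G_2\|\le2C_*\epsilon\le\|G_1\|/(6\rho).
$$

Let $Q$ project onto the first $r$ coordinates. If $\|PG_1\|\ge\|G_1\|/3$, then $\rho\le1/6$ gives

$$
\|P(G_1+G_2)Q\|\ge\|G_1\|/3\ge\rho\,(\|G_1\|+\|G_2\|).
$$

Since $\nabla F$ is a scalar multiple of $G_1+G_2$, it suffices to find such a $P$, of rank at most $r$, on each ball of radius $R$.

*The case $R=0$.* Take $f_1$ from Lemma B.2 with $\alpha=\alpha_1$ and $\ell=L/5$. Give $\lfloor rm/3\rfloor$ entries of the first $r$ columns to each of its two variables and to the variable $z$ of $f_2$. Let $P$ project onto the column space of $G_1$. The budget for $f_1$ is of order $rm\,\sigma^2L\Delta/(\rho\epsilon)^4$. For $R=0$, this is of order $\mathcal C\sigma^2/\epsilon^2$, which proves (10).

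*The case $R>0$.* Let $r'=\lfloor r/2\rfloor$. The *upper block* consists of the first $r'$ rows of the first $r$ columns. The *lower block* consists of the remaining rows of the first $r'$ columns. Let $P_0$ project onto the first $r'$ coordinates. Place the variable $z$ of $f_2$ in a third of the upper block. We use one choice of $f_1$ for each term of (1).

1. *Optimizing.* Apply Lemma B.2 with $\alpha=\alpha_1$ and $\ell=L/5$, placing its variables in the other two thirds of the upper block. The choice $P=P_0$ works everywhere. The budget is of order $r^2\sigma^2L\Delta/(\rho\epsilon)^4$.

2. *Finding.* Let $X$ be the lower block, and let $v$ be a uniform unit-norm matrix supported there. With $s=5\alpha_1/L$, take
   $$
   f_1(X;\xi)=\alpha_1\Big(\sqrt{s^2+\|X\|^2}-s-\frac{2\xi}p\langle v,X\rangle\Big),\qquad\frac1p=1+\frac{\sigma^2}{8\alpha_1^2},
   $$
   where $\xi\sim\mathrm{Bernoulli}(p)$. Then $\langle v,\nabla f_1\rangle\le-\alpha_1$ and $\|\nabla f_1\|\le3\alpha_1$. So $P_0$ plus the projector onto the column space of $v$ works everywhere. Since $L\Delta\ge C\epsilon^2$, we have $3\alpha_1\le\sqrt{L\Delta/5}$ and $\alpha_1s\le\Delta/4$. Thus $f_1(X)<-\Delta/4$ requires $X$ to find $v$. Lemma B.1 gives statement 2 for a budget of order $rm\,\sigma^2/(\rho\epsilon)^2$.

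3. *Following.* We may assume $\Delta/(\rho\epsilon\bar R)\ge C$, since otherwise the second term of (1) dominates the third up to a constant. Apply Lemma B.2 with $\alpha=\alpha_1$ and $\ell=\rho\epsilon/(5\bar R)\le L/5$, placing its variables in the two halves of the lower block. Within distance $R$ of $W$, the gradient of $f_1$ changes by at most $\alpha_1/5$. So $P_0$ plus the projector onto the column space of $\nabla f_1(W)$ works on that ball. The budget is of order $rm\,\sigma^2\Delta/((\rho\epsilon)^3\bar R)$.

The largest of these budgets is at least $c\,\mathcal C\sigma^2/\epsilon^2$. Taking its minimum with the budget for $f_2$ proves (10). ∎

## References

- Allen, Cherry, Eck, Becker & McKenzie (2026). Gradient-free optimization for matrix functions. arXiv:2609.03170.
- Arjevani, Carmon, Duchi, Foster, Srebro & Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
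- Ball (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- Carmon, Duchi, Hinder & Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Chen & Ma (2026). Accelerating zeroth-order spectral optimization with partial orthogonalization from power iteration. arXiv:2605.09034.
- Chen, Zhang, Cao, Yuan & Wen (2024). Enhancing zeroth-order fine-tuning for language models with low-rank structures. arXiv:2410.07698.
- Choromanski, Pacchiano, Parker-Holder, Tang & Sindhwani (2019). From complexity to simplicity: Adaptive ES-active subspaces for blackbox optimization. *NeurIPS*.
- Cosson, Jadbabaie, Makur, Reisizadeh & Shah (2022). Gradient descent for low-rank functions. arXiv:2206.08257.
- Ghadimi & Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*
- Gupta, Koren & Singer (2018). Shampoo: Preconditioned stochastic tensor optimization. *ICML*.
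- Herbster & Warmuth (2001). Tracking the best linear predictor. *JMLR*.
- Liberty (2013). Simple and deterministic matrix sketching. *KDD*.
- LOZO+ (2026). The source paper, on greedy low-rank subspace selection for zeroth-order fine-tuning.
- Malladi et al. (2023). Fine-tuning language models with just forward passes. *NeurIPS*.
- Ryabchenko, Qian & Mou (2026). Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277.
- Warmuth & Kuzmin (2008). Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*.
- Xia & Yuan (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
- Xie et al. (2026). AIM-ZO: Activation-informed subspace maintenance for zeroth-order LLM fine-tuning. arXiv:2609.35257.
- Yu et al. (2025). Zeroth-order fine-tuning of LLMs in random subspaces. *ICCV*.
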